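\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\bh}{\hat{\bm{\beta}}_{\mathrm{JC}}}
\newcommand{\bp}{\bm{\psi}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}

\title{Oracle efficiency in generalized linear models under distribution uncertainty: a necessary and sufficient condition on the group sizes}
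\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider canonical generalized linear models whose intercept is constant on consecutive groups of observations, with unknown change points. Li and Yang showed that the regression coefficients can be estimated with the oracle variance if every group size is a multiple of a known window size $n_0\gg n^{1/4}$. We introduce a jackknifed conditional likelihood in which the bias caused by a change point cancels exactly. It attains the same limit law whenever, for each fixed $\ell$, the number of groups of size at most $\ell$ has a known bound that is $o(\sqrt n)$. The change points may lie anywhere, their number may grow at any rate $o(n)$, and the covariate distribution may vary between groups. Root-$n$ consistency requires only that the number of singleton groups be $O(\sqrt n)$. We prove that both conditions are necessary; in logistic regression this is so even when the covariates have a single known distribution. We also obtain standard errors that remain valid with up to $n/2$ groups, and estimators of the intercept bounds that attain the minimax rate without a choice of block length.
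\end{abstract}

\section{Introduction}

In a generalized linear model (GLM), a known transformation of the mean response is linear in the covariates \citep{mccullagh}. When data are gathered over time or pooled from several sources, the intercept may shift repeatedly while the regression coefficients stay the same. If the shifts are not recorded, the analyst has many nuisance intercepts and does not know which observations share one.

Motivated by sublinear expectation \citep{peng}, \citet{liyangA,liyangB} treat this situation as distribution uncertainty about the intercept. Their data consist of $k$ consecutive groups with unknown boundaries. For canonical GLMs, \citet{liyangB} cut the sample into $T$ windows of size $n_0$ and maximize a likelihood with one intercept per window and a penalty of the type of \citet{firth}. Their Theorem~2 gives a normal limit with the oracle variance, that is, the information bound for known group membership. It assumes that $n_0$ divides every group size and that $n_0/T^{1/3}\to\infty$. The change points must therefore lie on a known grid of spacing $n_0\gg n^{1/4}$, and $k=o(n^{3/4})$.

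Given such a grid, this is the incidental parameters problem of \citet{neyman}, and the rate condition can be weakened by known methods. The condition $T=o(n_0^3)$ is the one found by \citet{sartori} for modified profile likelihoods. Higher-order orthogonal moments allow any fixed power of $n_0$ \citep{bonhomme}. Conditional likelihood removes the intercepts exactly \citep{andersen,chamberlain}, and its efficiency in large strata is classical \citep[see][]{liang}. All of these methods need known strata. A window that straddles a change point generally has a biased score, and these biases can be ignored only if they sum to $o(\sqrt n)$. Inserting estimated intercepts into an orthogonal score \citep{chernozhukov} meets the same barrier, since it asks for a mean squared error $o(n^{-1/2})$, whereas fitting $k$ intercepts costs order $k/n$.

We remove the grid and pass this barrier without locating any change point. Our criterion is twice the conditional log-likelihood summed over moving windows, minus the same sum over windows that use every second observation. A change point splits exactly twice as many windows of the second kind, in each possible way, so its effect cancels. The device comes from variance estimation in a mean-shift model. There \citet{muller} extrapolate over lags, and \citet{hao} show that twice the circular lag-one estimator minus the lag-two estimator is exactly unbiased; see also \citet{liu}. We extend that identity to arbitrary functions of windows of any length, which allows efficient estimation in nonlinear models. Other related ideas are the jackknifed panel likelihood of \citet{dhaene} and pairwise conditional likelihood for a smooth nuisance function \citep{honore,cattaneo}.

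Our main result, Theorem~\ref{thm:sharp}, determines which restrictions on the group sizes are needed. Suppose that at most $K_n(\ell)$ groups have size at most $\ell$. Then
\begin{align*}
\text{root-$n$ estimation is possible}&\iff K_n(1)=O(\sqrt n),\\
\text{the oracle limit law is attainable}&\iff K_n(\ell)=o(\sqrt n)\text{ for every fixed }\ell .
\end{align*}
For example, the oracle law is attained with order $n/\log\log n$ groups at unknown positions, each of size at least $\log\log n$. Valid Wald inference is available as soon as every group has two observations. We also sharpen the consistency theorem of \citet{liyangB} for the intercept bounds to an adaptive minimax rate, using the multiscale calibration of \citet{dumbgen}.

Section~\ref{sec:model} sets up the model and Section~\ref{sec:method} constructs the estimators. The results are stated in Section~\ref{sec:theory}, and Section~\ref{sec:conclusion} lists remaining questions. All proofs are in the Appendix.

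\section{Background and model setup}\label{sec:model}

\subsection{Preliminaries on generalized linear models}

We write the exponential family of the response as
$$
\Pi_\theta(dy)=\exp\Bigl(\frac{\theta y-b(\theta)+b(0)}{a}\Bigr)\Pi_0(dy),\qquad\theta\in\mathbb R,
$$
where the dispersion $a=a(\phi)>0$ is known. The law $\Pi_\theta$ has mean $b'(\theta)$ and variance $ab''(\theta)$. Under the canonical link, $\theta$ is the linear predictor. Linear, logistic and Poisson regression correspond to $b(\theta)=\theta^2/2$, $\log(1+e^\theta)$ and $e^\theta$.

\subsection{Generalized linear models with distribution uncertainty}

The linear predictor is $\bx^\top\bb+\nu$, where $\bx\in\mathbb R^p$, $p$ is fixed, and the intercept $\nu$ ranges over an unknown interval $[\underline\beta_0,\overline\beta_0]$. We use the $k$-sample scheme of \citet{liyangB}, but give each group its own covariate distribution. The intercept may thus be confounded with the covariates.

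\begin{assumption}\label{as:groups}
The observations $(\bx_i,y_i)$, $1\le i\le n$, are independent and form $k$ consecutive groups of sizes $n_1,\dots,n_k$. In group $j$, $\bx_i\sim F_j$, and $y_i$ has conditional law $\Pi_{\theta_i}$ with $\theta_i=\bx_i^\top\bb_0+c_j$. The quantities $k$, $n_j$, $c_j$ and $F_j$ are unknown, and $\underline\beta_0=\min_jc_j$, $\overline\beta_0=\max_jc_j$.
\end{assumption}

Short groups are counted by $k(\ell)=\#\{j:n_j\le\ell\}$. For $i$ in group $j$, put $\varepsilon_i=y_i-b'(\theta_i)$, $b_i''=b''(\theta_i)$ and
$$
\bm\mu_j=\frac{\E[b_i''\bx_i]}{\E[b_i'']},\qquad
\bp_i=(\bx_i-\bm\mu_j)\varepsilon_i,\qquad
\bJ^{(j)}=\E[b_i''(\bx_i-\bm\mu_j)(\bx_i-\bm\mu_j)^\top].
$$
Let $\bJ_n=\sum_j(n_j/n)\bJ^{(j)}$. If the groups were known, the Cram\'er--Rao bound for $\bb_0$ would be $a\bJ_n^{-1}/n$. We say that an estimator $\tilde\bb$ has the \emph{oracle limit law} if
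\begin{equation}\label{eq:oracle}
\sqrt n\,\bJ_n^{1/2}(\tilde\bb-\bb_0)\xrightarrow{d}\mathcal N(\mathbf 0,a\bI).
\end{equation}
The matrix $\bJ$ of \citet[Theorem~2]{liyangB} is $\lim_n\bJ_n$, so \eqref{eq:oracle} is the conclusion of that theorem.

\section{Methodology}\label{sec:method}

\subsection{Likelihood function}

A window $W$ is a list of $m\ge2$ distinct indices. Write $\bX_W$ for its covariates, $t_W=\sum_{i\in W}y_i$ and $\bT_W=\sum_{i\in W}\bx_iy_i$. Let $\E_0$ denote expectation over auxiliary i.i.d.\ variables $Y_i\sim\Pi_0$, with the covariates held fixed, and define
\begin{equation}\label{eq:q}
q_W(\bb)=\bb^\top\bT_W-a\log\E_0\Bigl[\exp\Bigl(\frac1a\sum_{i\in W}\bb^\top\bx_iY_i\Bigr)\Bigm|\sum_{i\in W}Y_i=t_W\Bigr].
\end{equation}
This function is concave. Up to a term free of $\bb$, in linear regression it is minus one half of the residual sum of squares after centring within $W$. In Poisson regression it is $\bb^\top\bT_W-t_W\log\sum_{i\in W}e^{\bx_i^\top\bb}$. In logistic regression it is $\bb^\top\bT_W$ minus the logarithm of the elementary symmetric polynomial of degree $t_W$ in the numbers $e^{\bx_i^\top\bb}$.

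If the observations in $W$ share an intercept, then $q_W/a$ is their conditional log-likelihood given $(\bX_W,t_W)$, and
\begin{equation}\label{eq:score}
\begin{aligned}
\nabla q_W(\bb_0)&=\bT_W-\E[\bT_W\mid\bX_W,t_W],\\
-a\nabla^2q_W(\bb_0)&=\Var(\bT_W\mid\bX_W,t_W).
\end{aligned}
\end{equation}
These identities fail in general when $W$ meets several groups.

\subsection{Our approach: JCMB}

The method, Jackknifed Conditional likelihood with Multiscale Blocks (JCMB), has two steps.

\medskip
\noindent\textbf{Step 1. The jackknifed conditional likelihood for estimating $\bb$}

Choose $2\le m\le n/2$. Reading indices modulo $n$, set
$$
W_i=(i,i+1,\dots,i+m-1),\qquad W_i'=(i,i+2,\dots,i+2m-2),
$$
and
$$
l_i(\bb)=\frac{2q_{W_i}(\bb)-q_{W_i'}(\bb)}{m},\qquad Q_n(\bb)=\frac1n\sum_{i=1}^nl_i(\bb).
$$
The estimator $\bh$ is any measurable maximizer of $Q_n$ over the parameter space $\mathcal B$. The function $Q_n$ need not be concave.

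For standard errors, cut $\{1,\dots,n\}$ into consecutive batches $I_1,I_2,\dots$ of length $\lceil\sqrt n\rceil$, the last possibly shorter. Put $\hat\bH=-\nabla^2Q_n(\bh)$ and
$$
\hat{\bm\Xi}_g=\sum_{i\in I_g}\nabla l_i(\bh),\qquad
\hat{\mathbf V}=\hat\bH^{-1}\Bigl(\frac1n\sum_g\hat{\bm\Xi}_g\hat{\bm\Xi}_g^\top\Bigr)\hat\bH^{-1}.
$$

\medskip
\noindent\textbf{Step 2. The multiscale block procedure for estimating $\underline\beta_0$ and $\overline\beta_0$}

Let $\gamma(\theta)=\int\tanh(y)\,\Pi_\theta(dy)$, which is strictly increasing. Let $\mathcal D$ consist of the blocks $\{(l-1)w+1,\dots,lw\}\subset\{1,\dots,n\}$ with $w=1,2,4,\dots$. For $I\in\mathcal D$, define
$$
D_I(\alpha)=\frac1{|I|}\sum_{i\in I}\bigl\{\tanh y_i-\gamma(\bx_i^\top\bh+\alpha)\bigr\},\qquad
\tau_w=4\sqrt{\frac{\log(en/w)}{w}}.
$$
The bounded transformation controls the tails, which are heavy in Poisson regression with unbounded covariates. Given an interval $[-A,A]$ containing the intercepts, set
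\begin{align*}
\hat{\overline\beta}_0&=\inf\{\alpha\in[-A,A]:D_I(\alpha)\le\tau_{|I|}\text{ for all }I\in\mathcal D\},\\
\hat{\underline\beta}_0&=\sup\{\alpha\in[-A,A]:D_I(\alpha)\ge-\tau_{|I|}\text{ for all }I\in\mathcal D\},
\end{align*}
with $\inf\emptyset=A$ and $\sup\emptyset=-A$.

\section{Theory}\label{sec:theory}

The following regularity conditions place no restriction on the group sizes.

\begin{assumption}\label{as:family}
We have $b''>0$ and $|b(\theta)|\le C_be^{C_b|\theta|}$ on $\mathbb R$ for some $C_b$. Either $\Pi_0$ has a Lebesgue density, or it is supported on the integers and has span one.
\end{assumption}

\begin{assumption}\label{as:par}
The set $\mathcal B$ is compact and convex, and $\bb_0\in\mathcal B_0$, where $\mathcal B_0\subset\operatorname{int}\mathcal B$ is a fixed compact set with nonempty interior. All $c_j$ lie in $[-A,A]$ for a fixed $A>0$.
\end{assumption}

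\begin{assumption}\label{as:x}
For a fixed $\kappa>0$ and every $j$, $\E_{F_j}\exp(\|\bx\|^2/\kappa)\le2$ and $\Var_{F_j}(\bx)\succeq\kappa^{-1}\bI$.
\end{assumption}

Assumption~\ref{as:x} covers every covariate distribution allowed by \citet{liyangB}. The growth bound and the second sentence of Assumption~\ref{as:family} are not stated there, but they hold for linear, logistic and Poisson regression. The second sentence is used only to attain the oracle variance.

A \emph{configuration} is a choice of $\bb_0$ and $(n_j,c_j,F_j)_{j\le k}$ satisfying Assumptions~\ref{as:groups}--\ref{as:x}. Limits are taken along arbitrary sequences of configurations, so the results are uniform. Throughout,
$$
s=k(2m-3).
$$
For $m=2$, this is the number of singleton groups. Call a group \emph{exceptional} if it or its cyclic successor has size at most $2m-3$. There are at most $2s$ exceptional groups.

We begin with the identity behind Step~1.

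\begin{proposition}[Cancellation at Change Points]\label{prop:cancel}
Let $Z_1,\dots,Z_n$ be independent, with common law $P_j$ in group $j$. Let $f$ be a vector- or matrix-valued function of $m$ arguments such that $\|\int f\,d(P_{j_1}\otimes\dots\otimes P_{j_m})\|\le\Gamma$ for all $j_1,\dots,j_m$. For $i$ in group $j$, put
$$
d_i=\E[2f(Z_{W_i})-f(Z_{W_i'})]-\int f\,dP_j^{\otimes m}.
$$
Then $\|\sum_{i=1}^nd_i\|\le16m\Gamma s$. Moreover, $\|\sum_{i\in I}d_i\|\le8m\Gamma(e_I+2)$ for any interval $I$ that contains exactly $e_I$ exceptional groups.
\end{proposition}

In particular, $\E\nabla Q_n(\bb_0)=\mathbf 0$ when $s=0$, whatever the number, positions and sizes of the jumps. The next two theorems concern a fixed window size.

\begin{theorem}[Rate of Convergence of $\bh$]\label{thm:rate}
Under Assumptions~\ref{as:groups}--\ref{as:x}, for fixed $m$,
$$
\bh-\bb_0=O_p\bigl(n^{-1/2}+s/n\bigr).
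$$
\end{theorem}

\begin{theorem}[Asymptotic Normality of $\bh$]\label{thm:normal}
Under Assumptions~\ref{as:groups}--\ref{as:x}, if $m$ is fixed and $s=o(\sqrt n)$, then
$$
\sqrt n\,\hat{\mathbf V}^{-1/2}(\bh-\bb_0)\xrightarrow{d}\mathcal N(\mathbf 0,\bI).
$$
\end{theorem}

With $m=2$, this yields tests and confidence regions for as many as $n/2$ groups. A slowly growing window recovers the full information.

\begin{theorem}[Oracle Efficiency of $\bh$]\label{thm:oracle}
Under Assumptions~\ref{as:groups}--\ref{as:x}, suppose that
$$
m\to\infty,\qquad m\le n^{1/6},\qquad km^2=o(n),\qquad ms=o(\sqrt n).
$$
Then $\hat\bH-\bJ_n\xrightarrow{P}\mathbf 0$,
$$
\sqrt n(\bh-\bb_0)=\bJ_n^{-1}\frac1{\sqrt n}\sum_{i=1}^n\bp_i+o_p(1),
$$
and $\bh$ has the oracle limit law \eqref{eq:oracle}.
\end{theorem}

\begin{remark}
If $\min_jn_j\ge L_n\to\infty$, however slowly, then $m=\lfloor L_n^{1/6}\rfloor$ satisfies these conditions. The setting of \citet[Theorem~2]{liyangB} is the special case in which $L_n=n_0\gg n^{1/4}$, every $n_j$ is a multiple of $n_0$, and the $F_j$ coincide.
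\end{remark}

We now turn to the main result. Let $K_n(\ell)\ge0$ be nondecreasing in $\ell$, with $K_n(n)\ge1$. Let $\mathcal P_n(K)$ be the set of configurations with $k(\ell)\le K_n(\ell)$ for all $\ell$. Estimators may depend on $K$, and a property holds \emph{on} $\mathcal P_n(K)$ if it holds along every sequence of configurations from these sets. The lower bounds apply in each of two settings:
\begin{enumerate}
\item[(L)] logistic regression, with all $F_j$ equal to one known distribution $F$, which may be any distribution satisfying Assumption~\ref{as:x};
\item[(G)] any family satisfying Assumption~\ref{as:family}, with the $F_j$ subject only to Assumption~\ref{as:x} for some $\kappa\ge2p$.
\end{enumerate}

\begin{theorem}[Necessary and Sufficient Conditions]\label{thm:sharp}
In each of the settings (L) and (G):
\begin{enumerate}[(i)]
\item a root-$n$ consistent estimator of $\bb_0$ on $\mathcal P_n(K)$ exists if and only if $K_n(1)=O(\sqrt n)$;
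\item an estimator with the oracle limit law on $\mathcal P_n(K)$ exists if and only if $K_n(\ell)=o(\sqrt n)$ for every fixed $\ell$.
\end{enumerate}
Sufficiency needs only Assumptions~\ref{as:groups}--\ref{as:x}. It is achieved by $\bh$, with $m=2$ in (i), and in (ii) with the largest $m\le n^{1/6}$ such that $m^2K_n(m^3)\le\sqrt n$.
\end{theorem}

\begin{remark}\label{rem:extra}
Two further statements are proved in the Appendix.
\begin{enumerate}[(a)]
\item The term $s/n$ in Theorem~\ref{thm:rate} with $m=2$ is optimal in general. In setting (L) with one covariate taking the values $0$ and $1$, if $K_n(1)\to\infty$ and $K_n(1)\le n$, no estimator has error $o_p(K_n(1)/n)$ on $\mathcal P_n(K)$.
\item Some prior bound on the group sizes is unavoidable in (ii). In settings (L) and (G), no single estimator has the oracle limit law along all sequences with $\min_jn_j\to\infty$.
\end{enumerate}
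Necessity is not claimed for linear or Poisson regression with a common covariate distribution.
\end{remark}

Finally we treat the intercept bounds. Let $n^*$ and $n_*$ be the sizes of the largest groups with intercepts $\overline\beta_0$ and $\underline\beta_0$, and put
$$
\rho_n(w)=\min\bigl\{1,\sqrt{\log(en/w)/w}\bigr\}.
$$

\begin{theorem}[Minimax Rates of $\hat{\overline\beta}_0$ and $\hat{\underline\beta}_0$]\label{thm:bounds}
Under Assumptions~\ref{as:groups}--\ref{as:x}, if $\bh-\bb_0=O_p(n^{-1/2})$, then
$$
\hat{\overline\beta}_0-\overline\beta_0=O_p(\rho_n(n^*)),\qquad
\hat{\underline\beta}_0-\underline\beta_0=O_p(\rho_n(n_*)).
$$
Conversely, in settings (L) and (G) and for any integers $1\le w_n\le n$, no estimator of $\overline\beta_0$ has error $o_p(\rho_n(w_n))$ along all sequences with $k\le3$ and $n^*\ge w_n$. The same holds for $\underline\beta_0$ and $n_*$.
\end{theorem}

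\begin{remark}
\citet[Theorem~3]{liyangB} obtain consistency with a block length $w$ that satisfies $w/\log n\to\infty$ and does not exceed the unknown sizes $n^*$ and $n_*$. Step~2 needs no such choice. Since $\rho_n(w)\to0$ exactly when $w/\log n\to\infty$, their logarithmic requirement on the extreme groups cannot be weakened.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

In a canonical GLM with a piecewise constant intercept, both root-$n$ consistency and oracle efficiency are governed by the numbers of short groups. The first depends only on the singletons, and the second on the groups of each bounded size. Both thresholds are at $\sqrt n$, and the jackknifed conditional likelihood attains them.

Our results are asymptotic, and we have not studied the choice of $m$ numerically. It remains open to find the best variance when groups of a fixed size $\ell\ge2$ are abundant, and to treat noncanonical links, where conditioning no longer removes the intercept.

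\appendix
\section{Proofs}

Constants $C$ depend only on $p$, the family, $A$, $\kappa$, $\mathcal B$ and $\mathcal B_0$. Constants $C_r$ depend also on $r$, and $\|\cdot\|_r$ is the $L^r$ norm. In the proofs of Theorems~\ref{thm:rate} and~\ref{thm:normal}, constants may depend on the fixed $m$. We first record four facts.

If $\E e^V\le e^B$ with $B\ge0$, then $P(V>B+u)\le e^{-u}$, so
\begin{equation}\label{eq:tail}
\|V_+\|_r\le B+C_r.
\end{equation}
Since $\int e^{uy}\Pi_\theta(dy)=\exp\{(b(\theta+au)-b(\theta))/a\}$, we have
\begin{equation}\label{eq:mgf}
\log\int e^{u|y|}\Pi_\theta(dy)\le Ce^{C(|\theta|+u)},\qquad u\ge0.
\end{equation}
Hence $\E[|y_i|^r\mid\bx_i]^{1/r}\le C_re^{C\|\bx_i\|}$. By Assumption~\ref{as:x}, each moment of $e^{C\|\bx_i\|}$, $y_i$, $\varepsilon_i$ and $b_i''$ is uniformly bounded.

Next, Assumption~\ref{as:x} gives a constant $R_0$ such that, for independent $\bx,\bx'\sim F_j$ and every unit vector $\bv$,
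$$
P(\|\bx\|\le R_0)\ge\tfrac12,\qquad
\E\bigl[\{\bv^\top(\bx-\bx')\}^2;\ \|\bx\|,\|\bx'\|\le R_0\bigr]\ge\kappa^{-1}.
$$
Let $\lambda$ be $\Pi_0$ conditioned on a bounded interval, large enough that $\lambda$ is nondegenerate and, in the integer case, has span one. For a constant $\eta\in(0,1)$,
\begin{equation}\label{eq:minor}
\Pi_{\theta_i}\ge\eta\lambda\qquad\text{whenever }\|\bx_i\|\le R_0.
\end{equation}
Also $\E b_i''$ is bounded below, so $\bm\mu_j$, $\bJ_n$ and each moment of $\bp_i$ are bounded.

Finally, let $\xi_i$ be a function of the observations $i,\dots,i+2m-2$ modulo $n$. For any index set $I$ and $r\ge2$,
\begin{equation}\label{eq:dep}
\Bigl\|\sum_{i\in I}(\xi_i-\E\xi_i)\Bigr\|_r\le C_r\Bigl(m\sum_{i\in I}\|\xi_i\|_r^2\Bigr)^{1/2}.
\end{equation}
Indeed, each $\xi_i$ shares observations with fewer than $4m$ others, so $I$ splits into at most $4m$ classes of mutually independent terms. Apply the Marcinkiewicz--Zygmund inequality within classes and the Cauchy--Schwarz inequality across them.

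\begin{proof}[Proof of Proposition~\ref{prop:cancel}]
Fix group $j$, with last index $i_*$. For a window $W$ starting in this group, let $e(W)=\E f(Z_W)-\int f\,dP_j^{\otimes m}$. Then $d_i=2e(W_i)-e(W_i')$ and $\|e(W)\|\le2\Gamma$, and $e(W)=0$ if $W$ stays in the group. At most $m-1$ of the windows $W_i$ and $2m-2$ of the windows $W_i'$ leave the group. Hence $\sum\|d_i\|\le8m\Gamma$ over the group.

Suppose that the group is not exceptional. A window that leaves it has its first $r$ entries in the group and the rest in its successor, for some $1\le r\le m-1$. The value $e(W)$ depends only on $r$. For each $r$ there is exactly one such $W_i$, with $i=i_*-r+1$. There are exactly two such $W_i'$, with $i=i_*-2r+2$ and $i=i_*-2r+1$. So the $d_i$ sum to zero over the group.

Both bounds follow, since there are at most $2s$ exceptional groups and an interval covers at most two groups partially.
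\end{proof}

The first lemma applies to windows that meet any number of groups.

\begin{lemma}\label{lem:moments}
Let $W$ consist of $m$ independent observations, each with the law of some group. Fix $L$ with $\mathcal B\subset\{\|\bb\|<aL\}$. There is a random variable $M_W\ge1$ with $\|M_W\|_r\le C_rm$ for all $r$ such that, for $\|\bb\|\le aL$,
$$
|q_W(\bb)|\le CM_W,\qquad\|\nabla^dq_W(\bb)\|\le CM_W^d\quad(d=1,2,3).
$$
\end{lemma}

\begin{proof}
Let $R(Y)=\sum_{i\in W}\|\bx_i\||Y_i|$ and $V=\log\E_0[e^{(L+1)R(Y)}\mid\sum Y_i=t_W]\ge0$. Write $\Lambda(\bb)$ for the logarithm in \eqref{eq:q}. Clearly $\Lambda(\bb)\le V$, and Jensen's inequality gives
$$
\Lambda(\bb)\ge-L\,\E_0\bigl[R(Y)\bigm|\textstyle\sum Y_i=t_W\bigr]\ge-V.
$$
The derivatives of $\Lambda$ are the cumulants of $\sum\bx_iY_i/a$ under the conditional law tilted by $\bb$. Under this law, $e^{R(Y)}$ has mean at most $e^{V-\Lambda(\bb)}\le e^{2V}$. By \eqref{eq:tail}, $\|\nabla^d\Lambda\|\le C(1+V)^d$. The pointwise bounds therefore hold with $M_W=1+V+R(y)$, and $\|R(y)\|_r\le C_rm$.

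To bound $V$, let $D=\sum_{i\in W}\{\theta_iy_i-b(\theta_i)+b(0)\}/a$. This is the log-density of the responses given $\bX_W$ with respect to $\Pi_0^{\otimes m}$, and $\|D\|_r\le C_rm$. By a change of measure and \eqref{eq:mgf},
$$
\E[e^{V-D}\mid\bX_W]=\E_0e^{(L+1)R(Y)}\le\exp\Bigl(\sum_{i\in W}Ce^{C\|\bx_i\|}\Bigr).
$$
Applying \eqref{eq:tail} conditionally gives $\|(V-D)_+\|_r\le C_rm$. Thus $\|V\|_r\le C_rm$.
\end{proof}

Let $\bar q_j(\bb)$ be the expectation of $q_W(\bb)$ when $W$ consists of $m$ i.i.d.\ observations with the law of group $j$. Lemma~\ref{lem:moments} permits differentiation under the expectation. Define
$$
\bar Q_n=\sum_j\frac{n_j}{nm}\bar q_j,\qquad
\bH^{(j)}=-\frac1m\nabla^2\bar q_j(\bb_0),\qquad
\bH_n=\sum_j\frac{n_j}n\bH^{(j)},
$$
and put $\bU_n=\nabla Q_n(\bb_0)$ and $\bS_W=\sum_{i\in W}\bp_i$. The function $\bar Q_n$ is concave, and $\nabla\bar Q_n(\bb_0)=\mathbf 0$ by \eqref{eq:score}. Part (ii) of the next lemma is the efficiency of conditional likelihood, in the uniform form that we need.

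\begin{lemma}\label{lem:info}
There are $c_*>0$ and $\omega_m\to0$, not depending on the configuration, such that for $m\ge2$ i.i.d.\ observations with the law of group $j$:
\begin{enumerate}[(i)]
\item $c_*\bI\preceq\bH^{(j)}\preceq\bJ^{(j)}$ and $\E[\nabla q_W(\bb_0)\bS_W^\top]=am\bH^{(j)}$;
\item $\E\|\nabla q_W(\bb_0)-\bS_W\|^2=am\operatorname{tr}(\bJ^{(j)}-\bH^{(j)})\le m\omega_m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Label the observations $1,\dots,m$ and drop the subscript $W$. Since $\bS-\bT$ is a function of $(\bX,t)$, \eqref{eq:score} gives $\nabla q(\bb_0)=\bS-\E[\bS\mid\bX,t]$. The covariance matrices of $\nabla q(\bb_0)$ and $\bS$ are $am\bH^{(j)}$ and $am\bJ^{(j)}$. Orthogonality of conditional expectation yields both identities and $\bH^{(j)}\preceq\bJ^{(j)}$.

For the lower bound, condition also on $y_1+y_2,y_3+y_4,\dots$, and on $y_m$ if $m$ is odd. This can only reduce the expected conditional variance, so for a unit vector $\bv$,
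$$
am\,\bv^\top\bH^{(j)}\bv\ge\lfloor m/2\rfloor\,\E\bigl[\{\bv^\top(\bx_1-\bx_2)\}^2\Var(y_1\mid\bX,y_1+y_2)\bigr].
$$
Let $u_1,u_2$ be independent with law $\lambda$. If $\|\bx_1\|,\|\bx_2\|\le R_0$, then \eqref{eq:minor} shows that, for every function $f$,
$$
\E[\{y_1-f(y_1+y_2)\}^2\mid\bX]\ge\eta^2\E\{u_1-f(u_1+u_2)\}^2\ge\tfrac12\eta^2\Var(u_1).
$$
The last step uses $\E[u_1\mid u_1+u_2]=(u_1+u_2)/2$. The choice of $R_0$ now gives (i).

It remains to prove the bound in (ii). Fix a unit vector $\bv$, and put $z_i=\bv^\top(\bx_i-\bm\mu_j)$, $S=\sum z_i\varepsilon_i$ and $\bar S=\E[S\mid\bX,t]$. We have $\|\bar S\|_4\le\|S\|_4\le C\sqrt m$ and $\|\bar S\|_2\le\|\bar S\|_1^{1/3}\|\bar S\|_4^{2/3}$. So it suffices to show that, uniformly,
\begin{equation}\label{eq:goal}
\|\bar S\|_1=\E[Sf(t)]=o(\sqrt m),\qquad f(t)=\operatorname{sign}\bar S.
\end{equation}
Here $f$ also depends on $\bX$. Take a version with $|f|\le1$ on $\mathbb R$, with $f(t)=f(\lfloor t\rfloor)$ in the integer case. Fix $\delta\in(0,1)$, let $\zeta\sim\mathcal N(0,\delta^2m)$ be independent of the data, and set $\tilde f(t)=\E_\zeta f(t+\zeta)$.

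\emph{The smoothed term.} We have $|\tilde f'|\le C/(\delta\sqrt m)$ and $|\tilde f''|\le C/(\delta^2m)$. Given $\bX$, the variable $t-\varepsilon_i$ is independent of $\varepsilon_i$. Expanding around it, and then replacing $\tilde f'(t-\varepsilon_i)$ by $\tilde f'(t)$, gives
$$
\bigl|\E[\varepsilon_i\tilde f(t)\mid\bX]-ab_i''\,\E[\tilde f'(t)\mid\bX]\bigr|\le\frac{C}{\delta^2m}\E[|\varepsilon_i|^3\mid\bX].
$$
The variables $z_ib_i''$ are i.i.d.\ and centred, so $\E|\sum z_ib_i''|\le C\sqrt m$. Multiplying by $z_i$ and summing, we get $|\E[S\tilde f(t)]|\le C/\delta^2$.

\emph{The smoothing error.} We use the local limit theorems of Prokhorov and Gnedenko \citep[Chapter~4]{ibragimov}. They state that the density of $\lambda^{*r}$, or its mass function in the span-one case, differs from the normal density with the same mean and variance by $o(1)$ in $L^1(\mathbb R)$, respectively $\ell^1(\mathbb Z)$. Consequently the $L^1$ distance between $\lambda^{*r}$ and its shift by $z$ is at most $C|z|/\sqrt r+\epsilon_r$, where $\epsilon_r\to0$ depends only on $\lambda$. In the integer case this holds for $z\in\mathbb Z$.

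Write $S=S_1+S_2$, where $S_2$ contains the last $\lceil\delta m\rceil$ terms. Then $\E|S_2|\le C\sqrt{\lceil\delta m\rceil}$. By \eqref{eq:minor}, each of these last responses with $\|\bx_i\|\le R_0$ can be generated by tossing a coin and, with probability $\eta$, drawing from $\lambda$. The number $N$ of draws from $\lambda$ is binomial with success probability at least $\eta/2$. Thus $P(N\ge\eta\delta m/4)\to1$ uniformly.

Condition on $\bX$, $\zeta$, the coins and all responses other than these $N$ draws. Then $S_1$ is fixed, and the law of $t$ is a shift of $\lambda^{*N}$. Therefore
\begin{align*}
\bigl|\E[S_1\{f(t)-f(t+\zeta)\}]\bigr|
&\le\|S_1\|_2\,\Bigl\|\min\Bigl\{2,\frac{C(|\zeta|+1)}{\sqrt N}+\epsilon_N\Bigr\}\Bigr\|_2\\
&\le C\sqrt m\,\{\sqrt\delta+o(1)\},
\end{align*}
where the minimum is $2$ if $N=0$. Altogether $m^{-1/2}\E[Sf(t)]\le C\sqrt\delta+o(1)$ uniformly. Letting $\delta\downarrow0$ proves \eqref{eq:goal}.
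\end{proof}

\begin{lemma}\label{lem:linear}
If $2\le m\le n^{1/6}$ and $m^3s=o(n)$, then $\hat\bH=\bH_n+o_p(1)$ and, with probability tending to one, $\bh-\bb_0=\{\bH_n+o_p(1)\}^{-1}\bU_n$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:moments}, $\sup_{\mathcal B}\|\nabla^dl_i\|$ has $L^r$ norm at most $C_rm^{d-1}$. By \eqref{eq:dep}, for each $\bb\in\mathcal B$,
$$
\|\nabla Q_n(\bb)-\E\nabla Q_n(\bb)\|_r\le C_r\sqrt{m/n}\le C_rn^{-5/12}.
$$
Take a $1/n$-net of $\mathcal B$ with $O(n^p)$ points, and let $r=24p$. The maximal deviation on the net is $O_p(n^{-3/8})$, and passing to all of $\mathcal B$ adds $O_p(m/n)$. Proposition~\ref{prop:cancel} gives $\|\E\nabla Q_n-\nabla\bar Q_n\|\le Cms/n$. Hence
$$
e_n:=\sup_{\mathcal B}\|\nabla Q_n-\nabla\bar Q_n\|=o_p(m^{-2}).
$$

Since $\|\nabla^3\bar Q_n\|\le Cm^2$, Lemma~\ref{lem:info} gives $-\nabla^2\bar Q_n\succeq(c_*/2)\bI$ on a ball in $\mathcal B$ with centre $\bb_0$ and radius $r_n=1/(Cm^2)$. Let $d=\|\bh-\bb_0\|$. The concavity of $\bar Q_n$ and the inequality $Q_n(\bh)\ge Q_n(\bb_0)$ imply
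$$
\frac{c_*}4\,d\min\{d,r_n\}\le\bar Q_n(\bb_0)-\bar Q_n(\bh)\le e_nd.
$$
Thus $d=o_p(m^{-2})$. In particular, $\nabla Q_n(\bh)=\mathbf 0$ with probability tending to one.

By \eqref{eq:dep} and Proposition~\ref{prop:cancel},
$$
\nabla^2Q_n(\bb_0)+\bH_n=O_p(m^{3/2}n^{-1/2})+O(m^2s/n)=o_p(1).
$$
As $\sup_{\mathcal B}\|\nabla^3Q_n\|=O_p(m^2)$, we have $-\nabla^2Q_n=\bH_n+o_p(1)$ uniformly on the segment from $\bb_0$ to $\bh$. Integrating along this segment gives the expansion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
By passing to subsequences, we may assume that $s/n$ is bounded away from zero or tends to zero. In the first case the claim follows from the compactness of $\mathcal B$. In the second, \eqref{eq:dep} and Proposition~\ref{prop:cancel} give $\bU_n=O_p(n^{-1/2}+s/n)$, and Lemmas~\ref{lem:info} and~\ref{lem:linear} apply.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:normal}]
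Proposition~\ref{prop:cancel} gives $\sqrt n\,\E\bU_n\to\mathbf 0$, and $\bm\Omega_n=n\Var(\bU_n)$ is bounded by \eqref{eq:dep}. To bound it below, apply Proposition~\ref{prop:cancel} to $Z_i=(\bx_i,y_i,\bp_i)$ and $f(Z_W)=\nabla q_W(\bb_0)\bS_W^\top$. For $i\notin W$, $\bp_i$ is centred and independent of $q_W$. So Lemma~\ref{lem:info}(i) gives
$$
\mathrm{Cov}\Bigl(\sqrt n\,\bU_n,\frac1{\sqrt n}\sum_i\bp_i\Bigr)=a\bH_n+O(s/n).
$$
The second vector has bounded covariance matrix $a\bJ_n$. By the Cauchy--Schwarz inequality, the eigenvalues of $\bm\Omega_n$ are bounded away from zero for large $n$.

\citet[Theorem~2.7]{chenshao} show that a sum of $n$ centred variables $\xi_i$, with total variance one and a dependency graph of degree at most $D$, is within Kolmogorov distance $75D^{10}n\max_i\E|\xi_i|^3$ of $\mathcal N(0,1)$. For a standardized linear combination of $\bU_n-\E\bU_n$, this bound is $O(n^{-1/2})$. With Lemma~\ref{lem:linear}, we obtain the assertion with $\bH_n^{-1}\bm\Omega_n\bH_n^{-1}$ in place of $\hat{\mathbf V}$.

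It remains to show that $n^{-1}\sum_g\hat{\bm\Xi}_g\hat{\bm\Xi}_g^\top=\bm\Omega_n+o_p(1)$. Let $\bm\Xi_g=\sum_{i\in I_g}\nabla l_i(\bb_0)$ and $\tilde{\bm\Xi}_g=\bm\Xi_g-\E\bm\Xi_g$. By the mean value theorem and Proposition~\ref{prop:cancel}, respectively,
\begin{align*}
\frac1n\sum_g\|\hat{\bm\Xi}_g-\bm\Xi_g\|^2&\le\|\bh-\bb_0\|^2\,\frac{\lceil\sqrt n\rceil}n\sum_i\sup_{\mathcal B}\|\nabla^2l_i\|^2=o_p(1),\\
\frac1n\sum_g\|\E\bm\Xi_g\|^2&\le\frac Cn\sum_g(e_{I_g}+2)^2\le\frac{C(s^2+\sqrt n)}n\to0.
\end{align*}
Each $\tilde{\bm\Xi}_g$ is independent of all but a bounded number of the others, and $\E\|\tilde{\bm\Xi}_g\|^4\le Cn$ by \eqref{eq:dep}. The entries of $n^{-1}\sum_g\tilde{\bm\Xi}_g\tilde{\bm\Xi}_g^\top$ therefore have variance $O(n^{-1/2})$. Its mean is $\bm\Omega_n+O(n^{-1/2})$, since only $O(\sqrt n)$ nonzero covariances cross batch boundaries. By the two displayed bounds and the Cauchy--Schwarz inequality, replacing $\tilde{\bm\Xi}_g$ by $\hat{\bm\Xi}_g$ changes this matrix by $o_p(1)$.
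\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Each index lies in exactly $m$ windows of each kind. Hence $n\bU_n=\sum_i\bp_i+\sum_i\bm\xi_i$, where
$$
\bm\xi_i=\frac2m\{\nabla q_{W_i}(\bb_0)-\bS_{W_i}\}-\frac1m\{\nabla q_{W_i'}(\bb_0)-\bS_{W_i'}\}.
$$
By Proposition~\ref{prop:cancel}, $\|\E\sum_i\bm\xi_i\|=n\|\E\bU_n\|\le Cms=o(\sqrt n)$. If $W_i$ and $W_i'$ lie in one group, Lemma~\ref{lem:info}(ii) gives $\|\bm\xi_i\|_2^2\le9\omega_m/m$. There are at most $2mk$ other indices, and for them $\|\bm\xi_i\|_2\le C$ by Lemma~\ref{lem:moments}. Thus \eqref{eq:dep} yields
$$
\Bigl\|\sum_i(\bm\xi_i-\E\bm\xi_i)\Bigr\|_2^2\le C(n\omega_m+m^2k)=o(n),
$$
and $\sqrt n\,\bU_n=n^{-1/2}\sum_i\bp_i+o_p(1)$.

Lemma~\ref{lem:linear} applies because $m^3s=o(n^{5/6})$. By Lemma~\ref{lem:info}, $\bJ_n\succeq c_*\bI$ and $\bH_n-\bJ_n\to\mathbf 0$. This proves the expansion and the claim about $\hat\bH$. The $\bp_i$ are independent and centred, with bounded third moments and average covariance matrix $a\bJ_n$. Lyapunov's theorem gives \eqref{eq:oracle}.
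\end{proof}

For the lower bounds we draw the configuration at random, following the mixture view of incidental parameters of \citet{kiefer}. Fix $\bb_*\ne\mathbf 0$ in the interior of $\mathcal B_0$. In setting (G), let $F$ be uniform on $\{-1,1\}^p$, and let $F^\pm$ have density $1\pm x^{(1)}/2$ with respect to $F$, where $x^{(1)}$ is the first coordinate. These three laws satisfy Assumption~\ref{as:x} when $\kappa\ge2p$.

A \emph{type} $u$ is an intercept in $[-A,A]$ together with a covariate law, which is $F$ in setting (L) and one of $F,F^\pm$ in setting (G). The type with intercept $\alpha$ and covariate law $F$ is denoted by $\alpha$. Let $G_{\bb,u}$ be the law of one observation of type $u$, and put $G=G_{\bb_*,0}$ and $r_u=dG_{\bb_*,u}/dG\in L^2(G)$. Let $\varepsilon$, $\bp$ and $\bJ$ be the quantities of Section~\ref{sec:model} under $G$. The closed span of likelihood ratios in the next lemma also underlies the fully orthogonal moments of \citet{bonhomme}.

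\begin{lemma}\label{lem:span}
In settings (L) and (G), there is $\bv\ne\mathbf 0$ such that $\bv^\top\bx\,\varepsilon/a$ lies in the closed linear span of the functions $r_u-1$ in $L^2(G)$.
\end{lemma}

\begin{proof}
In setting (L), $a=1$. With $\pi=b'(\bx^\top\bb_*)$ and $z=e^\alpha-1$, a direct calculation gives
\begin{equation}\label{eq:ratio}
r_\alpha-1=\frac{z\,\varepsilon}{1+z\pi}.
\end{equation}
Suppose that $\varepsilon f(\pi)\in L^2(G)$ is orthogonal to all these functions. Expanding in powers of $z$ shows that $\E[\pi(1-\pi)f(\pi)\pi^d]=0$ for every $d\ge0$. Polynomials are dense in $L^2$ of any finite measure on $[0,1]$, so $f(\pi)=0$ almost surely. The closed span therefore contains every square-integrable $\varepsilon f(\pi)$. Since $\bx^\top\bb_*=\log\{\pi/(1-\pi)\}$, we may take $\bv=\bb_*$.

In setting (G), the types $(\alpha,F^\pm)$ have likelihood ratios $(1\pm x^{(1)}/2)r_\alpha$. The span contains their difference $x^{(1)}r_\alpha$, and hence $x^{(1)}(r_\alpha-r_0)/\alpha$. As $\alpha\to0$, this tends to $x^{(1)}\varepsilon/a$ and is dominated by $Ce^{C|y|}\in L^2(G)$. We may take $\bv$ to be the first coordinate vector.
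\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\emph{Sufficiency.} Part (i) follows from Theorem~\ref{thm:rate}. In part (ii), the stated $m$ tends to infinity. Since $s\le K_n(m^3)$ and $k\le K_n(m^3)+n/m^3$, we have $ms\le\sqrt n/m$ and $km^2\le\sqrt n+n/m$. Theorem~\ref{thm:oracle} applies.

\emph{Necessity in (i).} Suppose that $K_n(1)/\sqrt n\to\infty$ along a subsequence, and fix $L>0$. By Lemma~\ref{lem:span}, there are finitely many types $u_l$ and real weights $w_l=w_l^+-w_l^-$ with
$$
\Bigl\|\bv^\top\bx\,\varepsilon/a-\sum_lw_l(r_{u_l}-1)\Bigr\|_2\le1/L.
$$
Put $h=L/\sqrt n$, $\bb^+=\bb_*$ and $\bb^-=\bb_*+h\bv$. For large $n$, define the probability measures
$$
M_h^\pm=\Bigl(1-h\sum_lw_l^\pm\Bigr)G_{\bb^\pm,0}+h\sum_lw_l^\pm G_{\bb^\pm,u_l}.
$$
As $h\downarrow0$, the functions $2h^{-1}\{(dM_h^\pm/dG)^{1/2}-1\}$ converge pointwise to
$$
\sum_lw_l^+(r_{u_l}-1)\qquad\text{and}\qquad\bv^\top\bx\,\varepsilon/a+\sum_lw_l^-(r_{u_l}-1),
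$$
respectively. They are dominated by a multiple of $e^{C\|\bx\|}$ in setting (L) and of $e^{C|y|}$ in setting (G), so they converge in $L^2(G)$. Consequently
$$
\limsup_n\ n\int\bigl(\sqrt{dM_h^+}-\sqrt{dM_h^-}\bigr)^2\le\tfrac14,
$$
and the total variation distance between the two $n$-fold products is at most $\frac12+o(1)$.

Each product is a mixture of configurations with coefficient $\bb^\pm$: draw the types independently and take the runs of equal type as groups. Only $O_p(\sqrt n)$ indices have a type other than $0$. So along the subsequence, with probability tending to one, $k\le K_n(1)$ and the configuration lies in $\mathcal P_n(K)$. The two-point testing bound then gives, for every estimator $\tilde\bb$,
$$
\limsup_n\ \sup_{\mathcal P_n(K)}P\bigl(\sqrt n\|\tilde\bb-\bb_0\|\ge L\|\bv\|/2\bigr)\ge\tfrac14.
$$
As $L$ is arbitrary, $\tilde\bb$ is not root-$n$ consistent on $\mathcal P_n(K)$.

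\emph{Necessity in (ii).} Suppose that $K_n(\ell)\ge3\delta\sqrt n$ along a subsequence, for some fixed $\ell$ and $\delta>0$, and that $\tilde\bb$ has the oracle limit law on $\mathcal P_n(K)$. This class contains all one-group configurations. Hence $\tilde\bb$ is best regular at $(\bb_*,0)$ in the i.i.d.\ model $\{G_{\bb,\alpha}\}$, which is differentiable in quadratic mean with nonsingular information. In such a model, a best regular estimator is asymptotically linear with the efficient influence function \citep[Lemma~8.14]{vaart}. Thus, under $G^{\otimes n}$,
\begin{equation}\label{eq:al}
\sqrt n(\tilde\bb-\bb_*)=\bJ^{-1}\frac1{\sqrt n}\sum_i\bp(\bx_i,y_i)+o_p(1).
\end{equation}
Since $\E_G[\bp\,\bv^\top\bx\,\varepsilon/a]=\bJ\bv\ne\mathbf 0$, Lemma~\ref{lem:span} provides a type $u$ with $\bm\Delta=\E_G[\bp(r_u-1)]\ne\mathbf 0$.

Keep the coefficient $\bb_*$. Give each of the first $\lfloor n/\ell\rfloor-1$ consecutive blocks of length $\ell$ the type $u$, independently with probability $h=\delta/\sqrt n$, and give all other indices the type $0$. The resulting mixture has density $\prod_g(1+hV_g)$ with respect to $G^{\otimes n}$, where $V_g+1$ is the product of $r_u(\bx_i,y_i)$ over block $g$. Under $G^{\otimes n}$ the $V_g$ are i.i.d., centred and square-integrable, so
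$$
\log\prod_g(1+hV_g)=h\sum_gV_g-\frac{\delta^2}{2\ell}\E V_1^2+o_p(1).
$$
The covariance of $V_g$ with the sum of $\bp$ over block $g$ is $\ell\bm\Delta$. By \eqref{eq:al} and Le Cam's third lemma \citep[Example~6.7]{vaart}, under the mixture,
\begin{equation}\label{eq:shift}
\sqrt n(\tilde\bb-\bb_*)\xrightarrow{d}\mathcal N(\delta\bJ^{-1}\bm\Delta,\ a\bJ^{-1}).
\end{equation}
However, every run of equal type has length at least $\ell$, and with probability tending to one there are at most $3\delta\sqrt n$ runs. On that event, along the subsequence, the configuration lies in $\mathcal P_n(K)$. Moreover $\bJ_n-\bJ=O_p(n^{-1/2})$. As \eqref{eq:oracle} holds uniformly on $\mathcal P_n(K)$, averaging over the configuration gives the limit $\mathcal N(\mathbf 0,a\bJ^{-1})$. This contradicts \eqref{eq:shift}.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:extra}]
(a) With a binary covariate the logistic model is saturated. So $(1-h)G+hG_{\beta_*,A}$ is itself a logistic law, with a coefficient $\beta(h)$ and an intercept that are smooth in $h$ and admissible for small $h$. By \eqref{eq:ratio}, with $z=e^A-1$,
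$$
\beta'(0)=\frac z{1+zb'(\beta_*)}-\frac z{1+z/2}\ne0.
$$
Take $h=\delta K_n(1)/n$ with a small fixed $\delta\le1/3$. The one-group configuration with coefficient $\beta(h)$ has the same data distribution as a mixture of configurations with coefficient $\beta_*$. With probability tending to one, these have at most $K_n(1)$ groups. The two coefficients differ by order $K_n(1)/n$, which proves the claim.

(b) Such an estimator would satisfy \eqref{eq:al}, and hence \eqref{eq:shift} with $\delta=1$ for every fixed $\ell$. The limit does not depend on $\ell$, so by a diagonal argument it persists for some $\ell=\ell_n\to\infty$ with $\ell_n\le\log n$. All configurations in that mixture have $\min_jn_j\ge\ell_n$, and averaging gives the same contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounds}]
We treat $\overline\beta_0$; the argument for $\underline\beta_0$ is symmetric. The derivative $\gamma'(\theta)=a^{-1}\mathrm{Cov}_{\Pi_\theta}(\tanh y,y)$ is positive, continuous and at most $Ce^{C|\theta|}$. Hence there is $c'>0$ such that, for $-A\le\alpha'\le\alpha\le A$ and $|\delta|\le1$,
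\begin{equation}\label{eq:gamma}
\begin{gathered}
\E[\gamma(\bx_i^\top\bb_0+\alpha)-\gamma(\bx_i^\top\bb_0+\alpha')]\ge c'(\alpha-\alpha'),\\
\E\bigl|\gamma(\bx_i^\top\bb_0+\alpha+\delta\|\bx_i\|)-\gamma(\bx_i^\top\bb_0+\alpha)\bigr|\le C|\delta|.
\end{gathered}
\end{equation}
It suffices to work on the event $\|\bh-\bb_0\|\le\delta=L/\sqrt n$ for an arbitrary fixed $L$. On this event $D_I^-\le D_I\le D_I^+$, where $D_I^\pm$ is defined by replacing $\bx_i^\top\bh$ with $\bx_i^\top\bb_0\mp\delta\|\bx_i\|$. Each $D_I^\pm(\alpha)$ is an average of independent variables in $[-2,2]$. Below, $M$ is large compared with $L$ and the constants.

Let $\alpha=\overline\beta_0+M/\sqrt n$. If $\alpha>A$, then $\hat{\overline\beta}_0\le\alpha$ trivially. Otherwise \eqref{eq:gamma} gives $\E D_I^+(\alpha)\le-c'M/(2\sqrt n)$ for every $I$. By Hoeffding's inequality and $e^{-x}\le x^{-1/2}$,
\begin{align*}
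P\bigl(D_I^+(\alpha)>\tau_{|I|}\text{ for some }I\in\mathcal D\bigr)
&\le\sum_w\frac nw\exp\Bigl(-\frac{w\tau_w^2}8-\frac{(c'M)^2w}{32n}\Bigr)\\
&\le\frac CM\sum_w\sqrt{\frac wn}\le\frac CM,
\end{align*}
where $w$ runs over the powers of two up to $n$. Outside this event, $\hat{\overline\beta}_0\le\alpha$. Note that $n^{-1/2}\le\rho_n(n^*)$.

Next let $\rho=\rho_n(n^*)$ and $\alpha=\overline\beta_0-M\rho$, with $M>2A$. If $\alpha<-A$, then $\hat{\overline\beta}_0\ge\alpha$ trivially. Otherwise $\rho<1$. The largest group with intercept $\overline\beta_0$ contains a block $I\in\mathcal D$ with $|I|\ge n^*/4$. For this block, $\tau_{|I|}\le C\rho$, $\Var D_I^-(\alpha)\le C\rho^2$ and $\E D_I^-(\alpha)\ge c'M\rho/2$. By Chebyshev's inequality, $D_I^-(\alpha)>\tau_{|I|}$ with probability at least $1-C/M^2$. Since $D_I$ is decreasing, this implies $\hat{\overline\beta}_0\ge\alpha$. The upper bound on the error follows.

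For the converse, write $w=w_n$, $N=\lfloor n/w\rfloor$ and $\alpha=\delta'\rho_n(w)$, with a small fixed $\delta'>0$. Choose one of $N$ disjoint blocks of length $w$ uniformly at random, give it the type $\alpha$, and give the other indices the type $0$. In both settings $\E_G(r_\alpha-1)^2\le C\alpha^2$. If $C\delta'^2\le1$, the density of this mixture with respect to $G^{\otimes n}$ has second moment at most
$$
1+\frac{e^{Cw\alpha^2}}N\le1+\frac{en}{wN}\le1+2e.
$$
So the mixture is contiguous to $G^{\otimes n}$. All these configurations have $k\le3$ and $n^*\ge w$, while $\overline\beta_0$ equals $0$ under $G^{\otimes n}$ and $\alpha$ under the mixture. An estimator with error $o_p(\rho_n(w))$ would exceed $\alpha/2$ with probability tending to zero in the first case and to one in the second. This contradicts contiguity.
\end{proof}

\end{document}
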